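# Instrumental Variables without Immediate Compliers: How Much Follow-up Do Dynamic Effects Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial with crossovers, the instrumental variables (IV) estimator of Angrist et al. (2025) recovers the effect of $t$ years of exposure from the first $t$ years of data. It is efficient when follow-up waves are held fixed. This paper asks what later data are worth when waves are frequent. For a single-peaked, piecewise absolutely continuous first stage, there are three answers. Root-$n$ precision needs no follow-up beyond $t$ if the first stage jumps at assignment, needs follow-up of order exactly $\log n$ if it jumps only later, and is unattainable if it never jumps. Polynomial rates appear at a sharp threshold of extra follow-up. For a piecewise smooth first stage, this threshold is the date of its first break. When gradual take-up meets a deadline, the minimax exponent has a closed form that increases in steps with the length of the trial. One estimator attains all of these rates. A scheduled crossover in the control arm can improve the rate of convergence.

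## 1 Introduction

Patients assigned to an operation seldom receive it that day, and patients assigned to control often receive it eventually. Random assignment therefore changes when treatment begins. Angrist, Ferman, Gao, Hull, Tecchio and Yeh (2025), henceforth AFGHTY, show how this variation identifies the effect of each length of exposure. Their key assumption, *wave ignorability*, lets average complier effects depend on exposure but not on the wave in which they are measured.

Their two-stage least squares (2SLS) estimator has two notable features. It requires *immediate compliers*, patients whom assignment moves into treatment by the first wave. And its estimate of the $t$-year effect ignores everything observed after year $t$. AFGHTY prove that this estimator is semiparametrically efficient, which suggests that a trial aimed at the $t$-year effect can stop at $t$.

But "immediate" depends on the length of a wave. Most compliers in their application to the ISCHEMIA trial are treated within a year. In a trial with daily measurements, there may be almost none in the first wave. How long must such a trial run?

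This paper answers that question in terms of minimax risk, with $n$ patients per arm and bounded incremental effects. The answer depends on the *first stage* $p(w)$, the difference between arms in the share treated by date $w$. There are three main results.

First, the follow-up beyond $t$ needed for root-$n$ precision is zero if $p$ jumps at assignment and of order $\log n$ if $p$ jumps only later. No follow-up suffices if $p$ never jumps (Theorem 2). A jump caused by control-group crossovers serves as well as one caused by the treatment arm.

Second, each first stage has a date $a^*$ such that a polynomial rate is attainable if the trial runs past $t+a^*$ and unattainable if it stops earlier (Theorem 3). For piecewise smooth $p$, this is the first date at which $p$ or one of its derivatives jumps.

Third, when $p$ starts like $w^r$ and first jumps at a deadline $a$, a trial of length $\bar w$ has minimax rate $n^{-\theta/2}$, where

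$$\theta=\frac{1+rJ}{1+rJ+rN},\qquad N=\Big\lceil \frac ta\Big\rceil,\qquad J=\Big\lfloor \frac{\bar w-t}{a}\Big\rfloor \tag{1}$$

(Theorem 4). Once $J\ge1$, every estimator that stops at $t$ loses a power of $n$. This includes 2SLS with any choice of wave length.

The lower bounds assume that $p$ rises and then falls. They cover all estimators, including those that use each patient's treatment date and entire outcome history. The upper bounds need no such shape restriction.

The closest work in econometrics, besides AFGHTY, is Ferman and Tecchio (2023). Related recursions appear in Cellini, Ferreira and Rothstein (2010) and Bensnes, Huitfeldt and Leuven (2023). These papers use a fixed set of periods, with compliers in the first. Beyhum et al. (2022) study continuous treatment timing with a duration outcome.

Mathematically, the problem is a Volterra convolution equation. Abramovich, Pensky and Rozenholc (2013) find minimax rates for such equations when the kernel is smooth and its Laplace transform has no zeros in the right half-plane. Vareschi (2013) allows a noisy kernel under a polynomial bound on ill-posedness. Davies and Duncan (2017) analyze a numerical scheme for discontinuous kernels. A first stage that jumps only after assignment necessarily has zeros far into the right half-plane, and these zeros make follow-up valuable. To my knowledge, the $\log n$ requirement, the threshold $a^*$ and formula (1) are new in both literatures.

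Several tools are borrowed. Future data are used to stabilize inversion in Lamm (1995) and Devasia, Chen and Paden (1996), and to recover shocks in Plagborg-Møller and Wolf (2022). The estimator applies the optimal recovery approach of Donoho (1994). The definition of $a^*$ adapts the slow decrease condition of Ehrenpreis (1960); see also Hörmander (1983, Chapter 16).

Section 2 gives a five-wave example. Section 3 states the results, Section 4 applies them to trial design, and Section 5 concludes. Proofs are in the appendix.

## 2 A Waitlist Trial

Suppose a tenth of the treatment arm is treated by wave 1 and the rest by wave 2. All controls are treated between waves 2 and 3. Let $\lambda_t$ be the incremental effect of the $t$th year of exposure, with $\lambda_0=0$. Under wave ignorability, the intention-to-treat (ITT) effect in wave $w$ is

$$\rho_w=0.1\lambda_w+\lambda_{w-1}.$$

2SLS solves these equations starting from wave 1, which gives

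$$\lambda_3=10\rho_3-100\rho_2+1000\rho_1.$$

Sampling error in the first ITT estimate is multiplied by a thousand. Two more waves offer an alternative:

$$\rho_4-0.1\rho_5=\lambda_3-0.01\lambda_5.$$

This contrast has a small bias and about the precision of a single ITT estimate.

Efficiency theory with fixed waves prefers the first formula, since any bias eventually dominates sampling error. When take-up is gradual and waves become shorter, however, the wave-1 first stage tends to zero and this reasoning no longer applies.

## 3 IV with Frequent Follow-up

### 3.1 Conceptual Framework

Let $Z\in\{0,1\}$ denote assignment, and let $S(z)\in[0,\infty]$ be the date at which a patient begins an irreversible treatment when assigned $z$. Exposure at date $w$ is $T_w(z)=\max\{w-S(z),0\}$. The potential outcome at date $w$ with exposure $u\le w$ is $Y_w(u)\in[-1,1]$.

Each arm has $n$ independently sampled patients, with $n$ even. The trial records treatment dates up to its end, $\bar w$. It records $Y_w=Y_w(T_w(Z))$ on a finite set of waves $\mathcal W$, which cuts $[0,\bar w]$ into intervals of length at most

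$$\epsilon\equiv n^{-1/2}.$$

Dependence among a patient's outcomes is unrestricted. The first stage and reduced form are

$$p(w)=P[S(1)\le w]-P[S(0)\le w],\qquad \rho(w)=E[Y_w\mid Z=1]-E[Y_w\mid Z=0].$$

Functions of time are set to zero at negative dates.

**Assumption 1 (Independence).** Potential outcomes and treatment dates are jointly independent of $Z$.

**Assumption 2 (Monotonicity).** $S(1)\le S(0)$ almost surely.

**Assumption 3 (Relevance).** $\int_0^w p(u)\,du>0$ for every $w>0$.

Relevance allows $p(0)$, the share of immediate compliers, to be zero.

**Assumption 4 (Wave Ignorability).** There is a function $\Lambda(u)=\int_0^u\lambda(v)\,dv$ with $|\lambda|\le1$ such that, for almost every pair of dates with $S(1)<S(0)$,

$$E[Y_w(u)-Y_w(0)\mid S(1),S(0)]=\Lambda(u)\quad\text{for all }0\le u\le w\le\bar w.$$

Let $\mu$ be the signed measure on $[0,\infty)$ with $\mu[0,w]=p(w)$. Its total variation is at most 2. Averaging over treatment dates gives

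$$\rho=\mu*\Lambda=p*\lambda, \tag{2}$$

where $*$ denotes convolution. With integer treatment dates and waves, (2) is the triangular system in AFGHTY.

Assumption 4 is somewhat stronger than their strong wave ignorability. This costs nothing: the upper bounds use it only through (2) and $|\lambda|\le1$, and the lower bounds carry over to any weaker model.

The target is $\Lambda(t)$, for fixed $0<t\le\bar w$. It is always identified. By the convolution theorem of Titchmarsh (1926), $p*\lambda=0$ on $[0,t]$ and Assumption 3 force $\lambda=0$ almost everywhere on $[0,t]$. Precision is measured by

$$R_n=\inf_{\tilde\Lambda}\ \sup E|\tilde\Lambda-\Lambda(t)|.$$

The supremum is over trials satisfying Assumptions 1–4 with the given first stage $p$. The infimum is over all estimators, including those that know $p$.

Lower bounds use one more condition. Write $\mu=\mu^+-\mu^-$ for the Jordan decomposition.

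**Assumption 5 (Single Peak).** For some $x\in[0,\infty]$, $\mu^+$ has no mass after $x$ and $\mu^-$ has no mass before $x$.

This covers trials without crossovers, waitlist trials, and the AFGHTY condition that all compliers are immediate.

### 3.2 An Estimator That Looks Ahead

Split each arm in half. Compute the sample first stage $\hat p$ from the first halves and the sample reduced form $\hat\rho$ from the second. Let $\hat c$ minimize $Q(c,\hat p)$, where

$$Q(c,p)=\int_0^{\bar w}\Big|\mathbf 1[u\le t]-\sum_{w\in\mathcal W}c_w\,p(w-u)\Big|\,du+\epsilon\sum_{w\in\mathcal W}(1+w)^2|c_w|.$$

The first term bounds the bias of a weighted sum of ITT estimates, and the second controls sampling error. Since $\hat p$ is a step function, the minimization is a linear program. The estimator is

$$\hat\Lambda=\sum_{w\in\mathcal W}\hat c_w\,\hat\rho(w).$$

Let $\mathcal H$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish on $(-\infty,0]$. The next result reduces the statistical problem to a question about effect curves $h\in\mathcal H$ whose reduced forms are small.

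**Theorem 1 (Risk Bounds).** *Suppose Assumptions 1–4 hold.*

*(i) $E|\hat\Lambda-\Lambda(t)|\le8\,\Omega_n$, where*

$$\Omega_n=\sup\{h(t):\ h\in\mathcal H,\ |\mu*h(w)|\le3(1+w)^2\epsilon\ \text{ for }0\le w\le\bar w\}.$$

*(ii) Suppose Assumption 5 also holds. Let $h\in\mathcal H$ vanish on $[0,\tau]$ for some $\tau>0$, and suppose that $\int_0^{\bar w}|h'|\le1$ and $|\mu*h|\le\epsilon$ on $[0,\bar w]$. Then*

$$R_n\ge \mu^+[0,\tau]\,|h(t)|/96.$$

*This bound holds even if outcomes are observed continuously.*

*Proof.* See Appendix A.1.

Assumption 3 ensures that $\mu^+[0,\tau]>0$. Part (ii) requires more than a deconvolution argument, because the trial observes each patient's treatment date and could align outcomes on it. The proof constructs confounding that defeats every such comparison while respecting the exclusion restriction patient by patient.

Every upper bound below is attained by $\hat\Lambda$ and holds without Assumption 5.

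### 3.3 Follow-up for Root-$n$ Precision

Let the length of the trial depend on its size.

**Theorem 2 (Three Regimes).** *Suppose Assumptions 1–5 hold, and let $\bar w=\bar w_n\ge t$.*

*(i) If $p(0)>0$, then $R_n\asymp n^{-1/2}$ for every sequence $\bar w_n$.*

*(ii) Suppose $p(0)=0$, $p$ jumps at least once, and $p$ is absolutely continuous apart from finitely many jumps. Then*

$$R_n=O(n^{-1/2})\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\frac{\bar w_n}{\log n}>0.$$

*(iii) If $p(0)=0$ and $p$ is continuous, then $\sqrt n\,R_n\to\infty$ for every sequence $\bar w_n$.*

*Proof.* See Appendix A.2.

The necessity argument in (ii) uses only $p(0)=0$ and the existence of a jump. So for any single-peaked first stage and a trial of fixed length, root-$n$ estimation is possible exactly when there are immediate compliers.

To see where $\log n$ comes from, consider the first stage discounted at a complex rate $s$:

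$$M(s)=\int e^{-su}\mu(du),\qquad \operatorname{Re}s\ge0.$$

If $M(s_0)=0$, the exponential path $e^{s_0u}$ cancels out of the reduced form. Only its growth rules it out. A path that starts at size $n^{-1/2}$ needs time of order $\log n$ to violate the bound on incremental effects. The proof shows that a late jump without immediate compliers always produces such zeros, with arbitrarily large real parts.

### 3.4 Follow-up for Polynomial Precision

Now fix $\bar w$, and write $\ell(y)=\log(e+|y|)$. Call $a>0$ *admissible* if, for some finite $A$, every half-disk

$$\{s:\ \operatorname{Re}s\ge0,\ |s-iy|\le A\ell(y)\},\qquad y\in\mathbb R,$$

contains a point with $|M(s)|\ge3e^{-a\operatorname{Re}s}$. Informally, the first stage has varied at every frequency by date $a$. Let $a^*\in[0,\infty]$ be the infimum of the admissible dates.

For piecewise smooth first stages, $a^*$ can be read off directly. Say that $p$ has its *first break* at $a\ge0$ if three conditions hold:

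- On $(-\infty,a)$, it agrees with a function in $C^\infty(\mathbb R)$.
- On some interval $[a,a+\eta]$ with $\eta>0$, it agrees with another such function.
- The two functions differ at $a$ in some derivative of order $j\ge0$.

**Theorem 3 (Follow-up Threshold).** *Suppose Assumptions 1–5 hold.*

*(i) If $\bar w>t+a^*$, then $R_n=O(n^{-\gamma})$ for some $\gamma>0$.*

*(ii) If $\bar w<t+a^*$, then $\limsup_n n^\gamma R_n=\infty$ for every $\gamma>0$.*

*(iii) If $p$ jumps at $a$, then $a^*\le a$. If $p$ is $C^\infty$ on $(-\infty,a)$, then $a^*\ge a$. If $p$ has its first break at $a$, then $a^*=a$.*

*Proof.* See Appendix A.3.

Parts (i) and (ii) impose no smoothness on $p$. When there is a first break, they say that the trial must run until patients treated at that date have accumulated $t$ years of exposure.

### 3.5 Exact Rates under a Deadline

Say that take-up has *order $r$ and deadline $a$*, for an integer $r\ge1$ and a date $a>0$, if $p$ jumps at $a$ and agrees on $[0,a)$ with a function $p_0\in C^{r+1}[0,\infty)$ satisfying

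$$p_0(0)=\dots=p_0^{(r-1)}(0)=0,\qquad p_0^{(r)}(0)\ne0.$$

The jump can have either sign. No smoothness is required after $a$.

**Theorem 4 (Deadline Rates).** *Suppose Assumptions 1–5 hold and take-up has order $r$ and deadline $a$. For every fixed $0<t\le\bar w$,*

$$R_n\asymp n^{-\theta/2},$$

*with $\theta$ given by (1).*

*Proof.* See Appendix A.4.

Solving (2) from date zero costs $r$ derivatives of the reduced form for each interval of length $a$ needed to reach $t$. There are $N$ such intervals. Solving backward from the end of the trial gains $r$ derivatives of smoothness for each complete interval after $t$. There are $J$ of these, and (1) balances the two counts.

## 4 Implications for Trial Design

### 4.1 Waitlists

Suppose treatment dates in the treatment arm are uniform over the first year, and all controls are treated at the end of that year. Then $r=a=1$. Theorems 2 and 4 give the following rates for the three-year effect.

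| Length of trial | 3 years | 4 years | 5 years | 8 years | order $\log n$ |
|---|---|---|---|---|---|
| Minimax error | $n^{-1/8}$ | $n^{-1/5}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/2}$ |

Everyone has been treated after one year, yet each year beyond the third improves the rate. An estimator that ignores data after year 3 cannot beat $n^{-1/8}$.

### 4.2 Scheduled Crossovers

Suppose the whole treatment arm is treated after a lognormal wait and no control crosses over. Then $p$ is $C^\infty$ on $\mathbb R$, so $a^*=\infty$. No trial of fixed length attains a polynomial rate.

Now let a positive share of controls cross over at a fixed date $a$, preserving monotonicity. A polynomial rate becomes attainable once $\bar w>t+a$, and follow-up of order $\log n$ gives the root-$n$ rate. The crossover lowers the first stage at every later date and nevertheless improves the rate.

These results do not call the annual ISCHEMIA estimates into question. There the first stage is already 0.68 in the first wave and then declines. The results matter when the time scale of interest is short relative to the time over which patients take up treatment.

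## 5 Summary and Conclusions

Wave ignorability identifies the effect of $t$ years of exposure from $t$ years of data. Without immediate compliers, precise estimation can take longer. Jumps in the first stage determine whether root-$n$ precision is possible, and the date of its first break determines when polynomial precision begins.

Some cases remain unresolved. Theorem 3 does not cover the boundary $\bar w=t+a^*$. Sufficiency in Theorem 2(ii) is not proved for first stages with infinitely many jumps or a singular continuous part.

The single-peak condition cannot simply be dropped from the lower bounds. If $p$ returns to zero and restarts with a jump at $a$, patients untreated before $a$ form a trial of their own with immediate compliers. Follow-up to $t+a$ then suffices for root-$n$ precision.

## Appendix A: Proofs

Call $h$ *feasible* if it satisfies the constraints defining $\Omega_n$. Constants $C$ and $O(\cdot)$ bounds do not depend on $n$ or on the feasible $h$. Curves used in Theorem 1(ii) are specified on $[0,\bar w]$ and held constant afterward. The function $M$ is analytic for $\operatorname{Re}s>0$, continuous for $\operatorname{Re}s\ge0$, and bounded in modulus by 2.

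### A.1 Proof of Theorem 1

**Part (i).** The integral in $Q(c,p)$ is the maximum over $h\in\mathcal H$ of $h(t)-\sum_w c_w\,\mu*h(w)$. This expression is linear and weak-\* continuous in $h'$, which ranges over the unit ball of $L^\infty[0,\bar w]$. The minimax theorem therefore gives

$$\min_cQ(c,p)=\max\{h(t):h\in\mathcal H,\ |\mu*h(w)|\le(1+w)^2\epsilon\text{ for }w\in\mathcal W\}\le\Omega_n.$$

The inequality holds because $\mu*h$ is 2-Lipschitz, vanishes at zero, and is constrained at dates at most $\epsilon$ apart.

Define

$$\Delta=\epsilon^{-1}\int_0^{\bar w}|\hat p(u)-p(u)|(1+u)^{-2}\,du.$$

Since $\hat p(u)$ is unbiased with variance at most $1/n$, Minkowski's inequality gives $E\Delta^2\le1$. Also, $\int_0^w|\hat p-p|\le\Delta\epsilon(1+w)^2$. Hence $Q(c,p)$ and $Q(c,\hat p)$ differ by at most $\Delta$ times their common penalty term, and each is at most $1+\Delta$ times the other. It follows that

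$$Q(\hat c,p)\le(1+\Delta)^2\,\Omega_n.$$

Finally, $E|\hat\rho(w)-\rho(w)|\le2\epsilon$. By (2), the mean absolute error of $\hat\Lambda$ given the first half-samples is at most $2Q(\hat c,p)$. Since $E(1+\Delta)^2\le4$, the result follows.

**Part (ii).** We construct two trials, indexed by $\iota\in\{0,1\}$, with effect curves $\Lambda=\iota qh/24$, where $q=\mu^+[0,\tau]$.

Let $g$ be a Borel version of $h'$ that vanishes outside $(\tau,\bar w]$. Put $\rho_h=\mu*h$ and $\rho_h'=\mu*g$. Both vanish on $[0,\tau]$, and $\|\rho_h'\|_1\le2$.

*Treatment dates.* By Assumption 5, $m\equiv\mu^+[0,\infty)=\sup p\le1$. With probability $1-m$, a patient is never treated and has all potential outcomes zero. Otherwise the patient is a complier, with independent dates

$$S(1)=S_1\sim\mu^+/m,\qquad S(0)=S_0\sim(\mu^-+p(\infty)\delta_\infty)/m.$$

Assumption 5 and the mutual singularity of $\mu^\pm$ give $S_1<S_0$ almost surely. The first stage is $p$. Expectations below are among compliers.

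Let $\omega=\mathbf 1[S_1\le\tau]/q$, so that $E\omega=1/m$. Define

$$\alpha(v)=g(v-S_1)-\omega\rho_h'(v),\qquad\beta(v)=g(v-S_0).$$

Since $\rho_h'(v)=mE[g(v-S_1)-g(v-S_0)]$, we have $E\alpha(v)=E\beta(v)$. Put

$$d_0=E\alpha-\alpha,\qquad d_1=E\beta-\beta.$$

Then $d_1-d_0=\alpha-\beta$ and $\|d_0\|_1+\|d_1\|_1\le4+2/q\le6/q$. Independence of the two dates gives

$$E[d_z(v)\mid S_z]=0,\qquad z=0,1. \tag{A1}$$

*Outcomes.* Given both dates, draw a shock date $V$ with density $f=(q/6)(|d_0|+|d_1|)$, placing any remaining mass at $\infty$. Given $(S_1,S_0,V)$, draw signs $\xi_z,\zeta_z\in\{-1,1\}$ with respective means

$$\frac{\iota\,d_z(V)}{|d_0(V)|+|d_1(V)|}\qquad\text{and}\qquad\frac{\iota z q\omega\epsilon}{6}.$$

The first mean is taken to be zero when $V=\infty$. Generate $(\xi_0,\xi_1)$ by thresholding one uniform variable and $(\zeta_0,\zeta_1)$ by thresholding an independent one. The two signs in a pair then agree whenever their means agree. Set

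$$Y_w^z=\tfrac14\,\xi_z\mathbf 1[V\le w]+\tfrac14\,\zeta_z\,\rho_h(w)/\epsilon.$$

Integrating over $V$ gives

$$E[Y_w^1-Y_w^0\mid S_1,S_0]=\frac{\iota q}{24}\Big\{\int_0^w(\alpha-\beta)+\omega\rho_h(w)\Big\}=\Lambda(T_w(1))-\Lambda(T_w(0)). \tag{A2}$$

The exclusion restriction requires $Y_w^1=Y_w^0$ when the two exposures coincide, that is, when $w\le S_1$. For $v\le S_1$ we have $\alpha(v)=\beta(v)=0$, because $\omega\neq0$ implies $v\le\tau$. Hence $\xi_0=\xi_1$ if $V\le w\le S_1$. Also, either $\omega=0$, so that $\zeta_0=\zeta_1$, or $w\le\tau$, so that $\rho_h(w)=0$. The requirement holds.

Define $Y_w(T_w(1))=Y_w^1$, and for all other $u$ define

$$Y_w(u)=Y_w^0+\Lambda(u)-\Lambda(T_w(0)).$$

These outcomes lie in $[-1,1]$, and $Y_w(T_w(z))=Y_w^z$ for both $z$. By (A2), Assumption 4 holds. Draw $Z$ independently of all these variables.

*Distance between the trials.* In arm $z$, the data are a function of complier status and $(S_z,V,\xi_z,\zeta_z)$. Given $S_z$, the density of $(V,\xi_z)$ at $(v,\pm1)$, for finite $v$, is

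$$\tfrac12E[f(v)\pm\iota(q/6)d_z(v)\mid S_z].$$

By (A1), this does not depend on $\iota$. Neither does the law on $\{V=\infty\}$. Given $S_z$, the sign $\zeta_z$ is independent of $(V,\xi_z)$.

The observed laws thus differ only through the mean of $\zeta_1$, which is zero in trial 0 and at most $\epsilon/6$ in trial 1. The Kullback–Leibler divergence of the whole sample is at most $n\epsilon^2/36=1/36$. By Pinsker's inequality, the total variation distance is below $1/2$.

The two mean absolute errors of any estimator therefore sum to at least half the gap $q|h(t)|/24$ between the targets. One of them is at least $q|h(t)|/96$. ∎

### A.2 Proof of Theorem 2

Two elementary facts are used here and below.

**Fact 1.** *A locally finite signed measure $\nu$ on $[0,\infty)$ with $\nu\{0\}\ne0$ has a locally finite convolution inverse on $[0,\infty)$, whose atom at zero is $1/\nu\{0\}$.*

To see this, restrict $\nu$ to a bounded interval and weight it by $e^{-\sigma u}$. For large $\sigma$, the total variation away from zero is less than $|\nu\{0\}|$, so the Neumann series converges.

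**Fact 2.** *Suppose $\mu\{a\}\ne0$. For each $\sigma>0$ there is a $D$ such that every segment of length $2D$ on the line $\operatorname{Re}s=\sigma$ contains a point with $|M(s)|\ge|\mu\{a\}|e^{-a\sigma}/2$.*

Indeed,

$$\frac1{2D}\int_{y-D}^{y+D}M(\sigma+ix)e^{iax}\,dx=\int e^{-\sigma u-iy(u-a)}\,\frac{\sin D(u-a)}{D(u-a)}\,\mu(du).$$

The atom contributes $\mu\{a\}e^{-a\sigma}$. By dominated convergence, the rest tends to zero as $D\to\infty$, uniformly in $y$.

**Parts (i) and (iii).** If $p(0)>0$, Fact 1 gives $h=\mu^{-1}*(\mu*h)$. Hence $\Omega_n\le3(1+t)^2\epsilon\,|\mu^{-1}|[0,t]$, which is the upper bound in (i).

For $0<\delta<t/2$, let $\eta(\delta)=\sup_x|\mu|[x-\delta,x+\delta]$. The tent function on $[t-\delta,t+\delta]$ with height $\epsilon/\eta(\delta)$ satisfies the conditions of Theorem 1(ii) for large $n$, whatever $\bar w_n$ is. Thus

$$\liminf_n\sqrt n\,R_n\ge\frac{\mu^+[0,t/2]}{96\,\eta(\delta)}.$$

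This completes (i). Under (iii), $\mu$ has no atoms, so $\eta(\delta)\to0$ as $\delta\to0$. This proves (iii).

**Part (ii), sufficiency.** Suppose $\bar w_n\ge c\log n$ for some $c>0$ and all large $n$. Let $\mu_\sigma(du)=e^{-\sigma u}\mu(du)$. Choose $\sigma\ge1/c$ so large that the earliest atom of $\mu_\sigma$ exceeds, in absolute value, the total variation of its other atoms. Since $M$ has countably many zeros, we may also require that none lies on $\operatorname{Re}s=\sigma$.

By a Neumann series, the atomic part $\nu$ of $\mu_\sigma$ is invertible among finite measures on $\mathbb R$. Then $\nu^{-1}*\mu_\sigma=\delta_0+k$, where $k\in L^1(\mathbb R)$ and $1+\hat k$ has no real zeros. Wiener's lemma states that such a measure has a finite convolution inverse. Hence so does $\mu_\sigma$.

Apply this inverse to $\mu_\sigma*(e^{-\sigma\cdot}h)=e^{-\sigma\cdot}(\mu*h)$. For feasible $h$, using $|\mu*h(w)|\le2w$ beyond $\bar w_n$, we obtain

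$$|h(t)|\le C\sup_{w\ge0}e^{-\sigma w}|\mu*h(w)|\le C(\epsilon+e^{-\sigma\bar w_n/2})=O(\epsilon).$$

**Part (ii), necessity.** We first show that $M$ has zeros with arbitrarily large real part. Suppose it has none in $\operatorname{Re}s>\sigma_1\ge0$. Then $v=\log(3/|M|)$ is positive and harmonic there. Fact 2 and Harnack's inequality show that $v$ is bounded on the line $\operatorname{Re}s=\sigma_1+1$.

A positive harmonic function on a half-plane that is continuous up to the boundary equals the Poisson integral of its boundary values plus a nonnegative multiple of the distance to the boundary. So $v(\sigma)=b\sigma+O(1)$ as $\sigma\to\infty$ along the real axis, for some $b\ge0$.

Since $p\ge0$, for every $w>0$ we have

$$M(\sigma)=\sigma\int_0^\infty e^{-\sigma u}p(u)\,du\ge\sigma e^{-\sigma w}\int_0^wp(u)\,du.$$

Assumption 3 then forces $b=0$, so $v(\sigma)$ stays bounded. This contradicts $M(\sigma)\to p(0)=0$.

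Now take a zero $s_0$ with real part $\sigma_0>0$. Let $\chi$ be zero up to $t/3$, one after $2t/3$, and linear between. Set

$$h(u)=\tfrac12\,\epsilon\,e^{\sigma_0t/3}\chi(u)\operatorname{Re}e^{s_0(u-t)}.$$

Because $M(s_0)=0$, replacing $\chi$ by $\chi-1$ on all of $\mathbb R$ leaves $\mu*h$ unchanged. The resulting function is bounded by $\epsilon/2$, so $|\mu*h|\le\epsilon$.

On $[0,\bar w_n]$, both the slope and the variation of $h$ are $O(\epsilon e^{\sigma_0\bar w_n})$. They tend to zero along any subsequence with $\bar w_n/\log n\to0$. Along that subsequence, Theorem 1(ii) gives

$$\liminf\sqrt n\,R_n\ge\mu^+[0,t/3]\,e^{\sigma_0t/3}/192.$$

Since $\sigma_0$ can be arbitrarily large, $\sqrt n\,R_n$ is unbounded. ∎

### A.3 Proof of Theorem 3

**Part (i).** Let $h$ be feasible, and put

$$H(s)=\int_0^{\bar w}e^{-su}h(u)\,du,\qquad L=\frac{\log(1/\epsilon)}{\bar w}.$$

The product $MH$ is the Laplace transform of $\mu*(h\mathbf 1_{[0,\bar w]})$. This function is $O(\epsilon)$ on $[0,\bar w]$ and has $L^1$ norm at most $\bar w^2$. Therefore

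$$|M(s)H(s)e^{\bar ws}|\le C\qquad\text{for }0\le\operatorname{Re}s\le L. \tag{A3}$$

Choose an admissible $a<\bar w-t$, with constant $A$. Choose $x\in(0,1/2)$ so that

$$\eta\equiv\bar w-t-a\frac{1+x}{(1-x)^2}>0.$$

Set $\sigma=xL$ and $\kappa=x^2/(2A\bar w)$.

Fix $y$ with $|y|\le\epsilon^{-\kappa}$. For large $n$, uniformly in such $y$, we have $A\ell(y)\le x\sigma$. Admissibility supplies a point $s_0=\sigma_0+iy_0$ with

$$0<\sigma_0\le x\sigma,\qquad|y_0-y|\le x\sigma,\qquad\log(3/|M(s_0)|)\le a\sigma_0.$$

Here $\sigma_0>0$ because $|M|\le2$.

In the disk with diameter $[iy_0,L+iy_0]$, let $v$ be the Poisson integral of the boundary values of $\log(3/|M|)$. Subharmonicity of $\log|M|$ gives $0<v\le\log(3/|M|)$, so $v(s_0)\le a\sigma_0$. By (A3) and subharmonicity of $\log|H|$,

$$\log|H(s)e^{\bar ws}|\le C+v(s)$$

throughout the disk. Harnack's inequality along the diameter gives

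$$v(\sigma+iy_0)\le\frac{\sigma}{L-\sigma}\cdot\frac{L-\sigma_0}{\sigma_0}\,v(s_0)\le\frac{a\sigma}{1-x}.$$

Applying it again, in the disk of radius $\sigma$ about $\sigma+iy_0$, gives $v(\sigma+iy)\le a\sigma(1+x)/(1-x)^2$. Hence

$$e^{\sigma t}|H(\sigma+iy)|\le Ce^{-\eta\sigma}=C\epsilon^{\eta x/\bar w}\qquad\text{for }|y|\le\epsilon^{-\kappa}.$$

For all other $y$, the left side is at most $C/\epsilon$.

Let $\delta=|h(t)|/2$, and suppose $\delta>\epsilon^{\kappa/2}$. On $[t-\delta,t]\subset[0,t]$, the function $h$ has one sign and $|h|\ge\delta$. Take a smooth probability density $\chi$ supported in $[-1,0]$. By Parseval's identity and the rapid decay of $\hat\chi$, for every $k$,

$$\begin{aligned}\delta^2&\le\Big|\int h(u)e^{\sigma(t-u)}\chi\Big(\frac{u-t}\delta\Big)du\Big|\\&\le\int e^{\sigma t}|H(\sigma+iy)|\,\delta|\hat\chi(\delta y)|\,dy\\&\le C\epsilon^{\eta x/\bar w}+C_k\,\epsilon^{-1}(\delta\epsilon^{-\kappa})^{-k}.\end{aligned}$$

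With $k\ge4/\kappa$, the last term is $O(\epsilon)$. Thus $\Omega_n$ is bounded by a constant times a positive power of $\epsilon$, and Theorem 1(i) applies.

**Part (ii).** Choose $a$ with $\bar w-t<a<a^*$, and put $\tau=\min\{t/2,\ t+a-\bar w\}$. Since $a$ is not admissible, for each $A$ there is a $y$ such that $|M(s)|<3e^{-a\operatorname{Re}s}$ throughout the half-disk about $iy$ of radius $d=A\ell(y)\ge A$. Take $A$ large, and let $k=\lfloor\tau d/e\rfloor\ge3$.

Let $b$ be the density of $t$ plus a sum of $k$ independent uniform variables on $[-\tau/k,\tau/k]$. It is symmetric about $t$, unimodal, and supported in $[t-\tau,t+\tau]$. It satisfies

$$b(t)\ge\frac1{2\tau},\qquad b\le\frac{k}{2\tau}\le d,\qquad|b'|\le\Big(\frac{k}{2\tau}\Big)^2\le d^2.$$

Its Laplace transform is $\tilde b(s)=e^{-ts}\{\sinh(\tau s/k)/(\tau s/k)\}^k$. Therefore

$$|\tilde b(s)|\le e^{(\tau-t)\operatorname{Re}s}\Big(\frac d{e|s|}\Big)^k\qquad\text{for }\operatorname{Re}s\ge0.$$

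Set $g(u)=b(u)e^{iy(u-t)}$. Fourier inversion gives

$$\mu*g(w)=\frac{e^{-iyt}}{2\pi i}\int_{i\mathbb R}e^{ws}M(s)\,\tilde b(s-iy)\,ds.$$

Replace the segment $|s-iy|\le d$ by the right semicircle. For $w\le\bar w$ we have $w-a+\tau-t\le0$. The integrand is then bounded by $3(d/(e|s-iy|))^k$ on the whole new contour. Integrating gives $|\mu*g(w)|\le2de^{-k}$.

Since $1+|y|\le e^{d/A}$, we have $|g'|\le d^2e^{d/A}$. Define

$$h=\frac{\operatorname{Re}g}{(1+t)\,d^2e^{d/A}}.$$

This curve vanishes on $[0,t/2]$ and has slope and variation at most one. It satisfies $|\mu*h|\le e^{-k}$ on $[0,\bar w]$.

Let $n$ be the largest even integer not exceeding $e^{2k}$. Theorem 1(ii) gives $R_n\ge c\,d^{-2}e^{-d/A}$, with $c>0$ independent of $A$. As $A\to\infty$, we have $d\to\infty$ and $\log n\sim2\tau d/e$. Hence $R_n\ge n^{-o(1)}$ along this sequence.

**Part (iii).** Suppose $p$ jumps at $a$, and let $a'>a$. Apply Fact 2 with $\sigma$ so large that $|\mu\{a\}|e^{(a'-a)\sigma}\ge6$. This shows that $a'$ is admissible with $A=\sigma+D$.

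Next suppose $p$ is $C^\infty$ on $(-\infty,a)$, and let $0<a'<a$. Take a smooth cutoff $0\le\chi\le1$ that equals one up to $a'$ and vanishes from some date before $a$ onward. Then $\chi\mu$ has a smooth, compactly supported density. So for every $k$,

$$|M(s)|\le C_k|s|^{-k}+2e^{-a'\operatorname{Re}s}.$$

On the half-disk of radius $A\ell(y)$, we have $e^{-a'\operatorname{Re}s}\ge(e+|y|)^{-a'A}$. Taking $k>a'A$ and $|y|$ large gives $|M(s)|<3e^{-a'\operatorname{Re}s}$ throughout that half-disk. Thus $a'$ is not admissible.

Finally, suppose $p$ has its first break at $a$. Let $j$ be the lowest order at which the derivatives differ, and let $\alpha\ne0$ be the difference. Write $M(s)=s\int e^{-su}p(u)\,du$, and split $p$ with a smooth cutoff that falls from one to zero on $[a+\eta/2,a+\eta]$. Repeated integration by parts gives, for $\operatorname{Re}s\ge1$ and every $k$,

$$M(s)=\alpha e^{-as}s^{-j}\{1+O(|s|^{-1})\}+O(|s|^{-k})+O\big(|s|e^{-(a+\eta/2)\operatorname{Re}s}\big).$$

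Given $a'>a$, choose $A$ with $A\eta/2>j+1$ and $A(a'-a)>j$. Then choose $k>aA+j$. At $s=A\ell(y)+iy$, the first term dominates for large $|y|$, and $|M(s)|\ge3e^{-a'\operatorname{Re}s}$. Enlarging $A$ covers the remaining bounded set of $y$. So $a^*\le a$, and the preceding paragraph gives equality. ∎

### A.4 Proof of Theorem 4

Let $I$ denote integration from zero, and identify each measure with its convolution operator. Set

$$\nu_0=p_0^{(r)}(0)\,\delta_0+p_0^{(r+1)}(u)\,du.$$

Then $I^r\nu_0$ has density $p_0'$. Hence $\mu=I^r\nu_0+\delta_a\nu_1$, where $\nu_1$ is a locally finite measure on $[0,\infty)$ with $\nu_1\{0\}=\mu\{a\}\ne0$. By Fact 1,

$$\mu=\nu_0(I^r-B),\qquad B=\delta_a\nu,\qquad\nu=-\nu_0^{-1}\nu_1,\qquad\nu\{0\}\ne0.$$

These operators, together with $\nu^{-1}$, commute and are bounded on $L^\infty[0,\bar w]$. Put

$$m=1+r(N+J),\qquad\delta=\epsilon^{1/m},$$

so that $\epsilon^\theta=\delta^{1+rJ}$.

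**Upper bound.** A feasible $h$ satisfies $(I^r-B)h=O(\epsilon)$ on $[0,\bar w]$. Factoring a difference of powers gives, for each fixed $k\ge0$,

$$I^{rk}h-B^kh=O(\epsilon)\quad\text{on }[0,\bar w]. \tag{A4}$$

Take $k=N$. Since $B^Nh$ vanishes on $[0,Na]\supseteq[0,t]$, we get $I^{rN}h=O(\epsilon)$ on $[0,t]$.

Next take $k=J$, apply $\nu^{-J}$ to (A4), and evaluate at $u+Ja$. For $u\in[0,t]$ this date is at most $\bar w$, so

$$h(u)=G(u)+O(\epsilon),\qquad G(u)\equiv(I^{rJ}\nu^{-J}h)(u+Ja).$$

The derivative $G^{(rJ)}$ is Lipschitz with constant at most $C$.

On $[0,t]$, the function $F=I^{rN}G$ therefore has $\|F\|_\infty\le C\epsilon$ and $\|F^{(m)}\|_\infty\le C$. The Landau–Kolmogorov inequality on an interval states that, for $0\le k<m$ and $0<\delta\le t$,

$$\|F^{(k)}\|_\infty\le C_m\big(\delta^{-k}\|F\|_\infty+\delta^{m-k}\|F^{(m)}\|_\infty\big).$$

Taking $k=rN$ gives $\|G\|_\infty\le C\delta^{1+rJ}$. Thus $\Omega_n=O(\epsilon^\theta)$.

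**Lower bound.** Let $t_0=t-(N-1)a\in(0,a]$ and $K=N+J-1$. Choose a smooth $\psi$ supported in $[-1,1]$ with $\psi^{(rN)}(0)=1$. For $n$ so large that $\delta<t_0/2$, define

$$\phi(u)=\delta\,\psi^{(m-1)}\Big(\frac{u-t_0}\delta\Big),\qquad h=\sum_{j=0}^KB^jI^{r(K-j)}\phi.$$

For $0\le k\le m-1$,

$$I^k\phi(u)=\delta^{k+1}\psi^{(m-1-k)}\Big(\frac{u-t_0}\delta\Big).$$

So $h$ vanishes on $[0,t_0/2]$ and has slope at most $C$ on $[0,\bar w]$. The sum telescopes:

$$(I^r-B)h=I^{m-1}\phi-B^{N+J}\phi.$$

The first term is $O(\delta^m)=O(\epsilon)$. The second vanishes before $t+(J+1)a-\delta$, which exceeds $\bar w$ for large $n$ by the definition of $J$. Hence $\mu*h=O(\epsilon)$ on $[0,\bar w]$.

It remains to evaluate $h(t)$. Terms with $j\ge N$ vanish at $t$. Terms with $j<N-1$ are $O(\delta^{1+r(J+1)})$. By dominated convergence, the term with $j=N-1$ equals

$$\delta^{1+rJ}\int\psi^{(rN)}(-u/\delta)\,\nu^{N-1}(du)=\delta^{1+rJ}\big(\nu\{0\}^{N-1}+o(1)\big).$$

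A fixed small multiple of $h$ therefore satisfies the conditions of Theorem 1(ii). This gives $R_n\ge c\,\epsilon^\theta$ for some $c>0$ and all large $n$. ∎
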